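# Near-Optimal Bounds on the Worst-Case Loss Stability of Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss stability controls how much $k$-fold cross-validation gains over a single hold-out set. We determine its worst-case value, up to logarithmic factors, for the linear support vector machine with cost $C\ge 40/m$, trained on $m$ examples from a unit ball of unrestricted dimension. For the classification error it is at least $1/\mathrm{polylog}(m)$. For the hinge loss, with $C\le 1$ and no intercept, it is $\tilde\Theta(C^2)$, so the bound given by uniform stability is essentially the truth. Cross-validation itself fails to the same extent. For every $k$ and all large $m$, there is a distribution on which the variance of the cross-validated error rate is smaller than that of one fold by only a factor $O(\log^8 m)$, simultaneously for all $C\ge 40/m$. The proofs use random examples to build a sorting network inside the optimization problem, which makes the machine output any prescribed sign function of a count of its training set.

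## 1. Introduction

Support vector machines (SVMs) are routinely evaluated by cross-validation. The user expects an average over $k$ folds to be much more accurate than the estimate from one fold. For nearest neighbor rules this expectation is backed by theorems that hold under every distribution. We ask whether the same is true of the SVM.

Kumar, Lokshtanov, Vassilvitskii, and Vattani (Kumar et al., 2013) showed that the variance of $k$-fold cross-validation is at most $1/k$ times the hold-out variance, plus a quantity they called *loss stability*. They also gave an artificial algorithm for which cross-validation gains only a constant factor. It counts its examples and applies a square wave to the count. They closed by asking for the loss stability of popular algorithms, and named the SVM.

The general bound available for the SVM comes from uniform stability. With cost parameter $C$, replacing one example changes every score by $O(C)$, so the loss stability for the hinge loss is $O(C^2)$. This says nothing at the common default $C=1$ (Chang & Lin, 2011), and nothing about the error rate at any $C$.

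The bound also looks very loose. Loss stability concerns a fresh test point. A change that affects the loss of many fresh points should affect many training points too, and so should move the training objective by a random amount of order $\sqrt m$. One example can rarely pay for this. It is therefore natural to expect loss stability to decay polynomially in the training size $m$.

We show that this expectation is false. Our results hold for all large $m$, on finitely supported distributions in dimension at most $m$ that depend on $m$ and the other stated parameters.

* For $40/m\le C\le 1$, the loss stability for the hinge loss can be $\Omega(C^2/\log^{16}m)$. This matches the upper bound $4C^2$ for the SVM without intercept.
* For every $k$, the cross-validated error rate can have variance within a factor $O(\log^8 m)$ of the hold-out variance. One distribution works for all $C\ge 40/m$.
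* The threshold $40/m$ is sharp up to its constant. For $C\le 1/m$, the SVM without intercept has loss stability at most $1/\sqrt m$ for the error rate.

These lower bounds concern the exact SVM, with or without an intercept. We also give, for each fixed $C$, a single distribution on Hilbert space on which the leave-one-out error rate of the SVM without intercept converges at no polynomial rate.

The heuristic above fails because the SVM can be made to count its own training set exactly, and then use the count to cancel the random term of order $\sqrt m$. After this cancellation, one example can change the predictions on a $1/\mathrm{polylog}(m)$ fraction of the distribution.

## 2. Related work

Blum, Kalai, and Langford (Blum et al., 1999) proved that cross-validation is never worse than one hold-out set. Kale et al. (2011) and Kumar et al. (2013) related the gain to stability, and Bayle et al. (2020) derived confidence intervals from loss stability. Nachum, Urbanke, and Weinberger (Nachum et al., 2025; 2026) proved lower bounds of order $\sqrt k/N$ on the mean squared error for empirical risk minimizers, where $N$ is the total sample size. Lower bounds of the hold-out order $k/N$ were obtained for algorithms designed for the purpose (Kumar et al., 2013; Nachum et al., 2025). We reach that order, up to logarithms, for the SVM. The idea of using a square wave comes from Theorem 2 of Kumar et al. (2013).

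Distribution-free guarantees for leave-one-out go back to Rogers & Wagner (1978) for local rules and Devroye & Wagner (1979) for potential function rules. Bousquet & Elisseeff (2002) proved the uniform stability of the SVM. Joachims (2000) and Vapnik & Chapelle (2000) bound the size of its leave-one-out error, which is a different question from the accuracy of that estimate. Rahnama Rad et al. (2020) prove accuracy for regularized linear models in high dimension, under assumptions on the feature distribution.

Our construction borrows two tools. The linear relaxation of a sorting network is due to Goemans (2015), and the use of hinge terms to enforce constraints is the exact penalty method (Han & Mangasarian, 1979). Gärtner et al. (2012) embedded a hard polytope in a fixed SVM training set to obtain long regularization paths. In our setting the training set is random, and the construction must work for almost every draw.

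## 3. Preliminaries

An example is a pair $z=(x,y)$ with $\|x\|\le 1$ and $y\in\{-1,1\}$. We write $t_+=\max(t,0)$. On a training set $T$, the SVM with cost $C$ minimizes
$$J(w,b)=\frac{\|w\|^2}{2C}+\sum_{(x,y)\in T}\bigl(1-y(\langle w,x\rangle+b)\bigr)_+ .$$
The SVM *without intercept* fixes $b=0$. If the intercept is not unique, any fixed symmetric rule may choose it. The usual regularization parameter is $\lambda=1/(C|T|)$.

The *margin* of $(x,y)$ is $\mu=y(\langle w,x\rangle+b)$. We consider the *hinge loss* $(1-\mu)_+$ and the *0–1 loss* $\mathbf 1[\mu\le 0]$. Let $\ell_T(z)$ be the loss at $z$ of the machine trained on $T$, and let $\bar\ell_T=\mathrm E_z[\ell_T(z)]$.

In $k$-fold cross-validation, a set $U$ of $N=nk$ i.i.d. examples is divided into folds $T_1,\dots,T_k$ of size $n$. Each training set $U\setminus T_i$ has size $m=n(k-1)$. The discrepancies are
$$\mathtt{disc}_i=\frac1n\sum_{z\in T_i}\ell_{U\setminus T_i}(z)-\bar\ell_{U\setminus T_i},\qquad \mathtt{disc}_{\mathtt{cv}}=\frac1k\sum_{i=1}^k\mathtt{disc}_i .$$
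They have mean zero. The case $n=1$ is leave-one-out.

Let $T'$ be obtained from $T$ by replacing a random example with a fresh one.

**Definition 1** (Loss stability (Kumar et al., 2013)). *For training sets of size $m$,*
$$\mathrm{ls}=\mathop{\mathrm E}_{T,T'}\Bigl[\mathop{\mathbf{var}}_z\bigl(\ell_T(z)-\ell_{T'}(z)\bigr)\Bigr].$$

Clearly $\mathrm{ls}\le \mathrm E[(\ell_T(z)-\ell_{T'}(z))^2]$. Theorem 1 of Kumar et al. (2013) states that
$$\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})\le \tfrac1k\,\mathbf{var}(\mathtt{disc}_1)+\bigl(1-\tfrac1k\bigr)\,\mathrm{ls}.\tag{1}$$

Throughout, $\log$ has base two, $m_0$ is a sufficiently large absolute constant, and $c$ denotes positive absolute constants.

## 4. Programming a support vector machine

We describe a distribution in two steps. We first draw a *type* from a finite set, and then map the type to an example. Only the second step depends on the function that we want the machine to compute.

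Some types are called *sensors*. They are divided into $d$ *cells*, and cell $j$ has a sign $\varepsilon_j\in\{-1,1\}$. Put $\varepsilon(z)=\varepsilon_j$ for a sensor in cell $j$, and $\varepsilon(z)=0$ for all other types. For a training set $T$, let $t_j$ be its number of sensors in cell $j$, and let
$$A=A(T)=\sum_{z\in T}\varepsilon(z)$$
be its *signed count*.

**Theorem 1.** *Let $m\ge m_0$ and $40/m\le C_0\le 1$. There are a distribution on a finite set of types, an integer $d\ge cm/\log^4m$, a number $s\ge cC_0/\log^4 m$, and a family of multisets of types, called* good*, with the following properties.*

1. *There are $d$ cells, half of each sign, and each has probability $1/m$. Certain other types, called* anchors*, have total probability $0.65$.*
2. *A sample of size $m$ or $m+1$ is good with probability at least $1-m^{-3}$.*
3. *For every $f:\mathbb Z\to\{-1,1\}$, the types can be mapped to examples in dimension at most $m$ so that the following holds for every good $T$ and every $C\ge C_0$, with or without intercept. The SVM solution is unique, anchors have margin $1$, and sensors in cell $j$ have margin*
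$$s\,\bigl(24\,t_j+\varepsilon_j f(A)\bigr).$$
*Both losses of every type lie in $[0,2]$, do not depend on $C$, and depend on $f$ only through the value $f(A)$.*

We first give the construction, then prove three lemmas about it.

**Parameters.** Let $\Lambda=\log m$. Let $K$ be the power of two in $[\Lambda,2\Lambda)$, let $d$ be the largest power of two not exceeding $10^{-5}m/\Lambda^4$, and let $W=dK$. The bitonic sorting network on $W$ wires (Batcher, 1968) has $L\le\Lambda^2$ layers, each consisting of $W/2$ disjoint comparators. Set
$$R=\Bigl\lceil\frac{\sqrt m}{\Lambda}\Bigr\rceil,\qquad \eta=\frac{C_0}{32K(L+3)},\qquad u=\frac{\eta}{4K},\qquad s=\frac u{24}.$$
For $m\ge m_0$ we have $4K\le R\le W/2$, and $d$ and $s$ have the claimed sizes.

**Variables.** Let $\xi$ be a real vector consisting of the following variables.

* The *bits* $\beta_{j,r}$, for $j\in[d]$ and $r\in[K]$, which will hold $t_j$ in unary. They form layer $0$. The network receives the input $\beta_{j,r}$ if $\varepsilon_j=1$ and $1-\beta_{j,r}$ otherwise.
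* The $W$ outputs of each of the layers $1,\dots,L$.
* One *readout* $\zeta$, which will hold $f(A)$.

List the last layer in the order in which the network produces decreasing values. For $-R<a\le R$, let $o_a$ be its variable number $W/2+a$. Put $o_{-R}=1$ and $o_{R+1}=0$, and define the affine functions
$$p_a=o_a-o_{a+1}\qquad(-R\le a\le R).$$
Note that $\sum_a p_a=1$ for every $\xi$.

**Constraints.** The *light* constraints say that each variable other than $\zeta$ is at least $0$ and at most $1$. They also say that each comparator, with inputs $i_1,i_2$ and outputs $\mathrm{hi},\mathrm{lo}$, satisfies
$$\mathrm{hi}-i_1\ge0,\qquad \mathrm{hi}-i_2\ge0,\qquad \pm(\mathrm{hi}+\mathrm{lo}-i_1-i_2)\ge0 .$$
The *heavy* constraints are
$$p_a\ge0\quad(-R\le a\le R),\qquad \pm\Bigl(\zeta-\sum_a f(a)p_a\Bigr)\ge0 .$$
We call the last two the *links*. The violation of a constraint $e(\xi)\ge0$ is $(-e(\xi))_+$. Let $V_{\rm light}$ and $V_{\rm heavy}$ be the total violations of the two kinds, and put $V=V_{\rm light}+R\,V_{\rm heavy}$.

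**Examples.** For an affine function $g$ of $\xi$, define the vector $[g]=(g(0)/2,\ \nabla g/\eta)$. Each function in the table below gives two equally likely types, namely the examples $(y[g],y)$ for $y=\pm1$. When $w=(2,\eta\xi)$ and $b=0$, both have margin $g(\xi)$. Let
$$\Phi(\xi)=u\sum_{j,r}\bigl(r-\tfrac12\bigr)\beta_{j,r}+s\sum_a a f(a)\,p_a .$$

| Kind | Function $g$ | Total probability |
|---|---|---|
| anchor | $1$ | $0.65$ |
| counterweight | $-1$ | $0.32$ |
| sensor, one for each $j$ | $u\sum_r\beta_{j,r}+s\varepsilon_j\zeta$ | $d/m$ |
| light constraint $e\ge0$ | $1+\eta e/4$ | $0.01-d/m$ |
| constraint $p_a\ge0$ | $1+\eta p_a/4$ | $0.005$ |
| link $e\ge0$ | $1+\eta e/(6\sqrt R)$ | $0.005$ |
| price | $-100\,\Phi/m$ | $0.01$ |

Within a row, the probability is divided equally. The dimension is $W(L+1)+2\le m$.

Every row satisfies $|g(0)|\le 3/2$ and $\|\nabla g\|\le\eta/2$, so all examples lie in the unit ball. Indeed, a light constraint or a function $p_a$ has gradient norm at most $2$, and a link has gradient norm at most $\sqrt{1+8R}\le3\sqrt R$. A sensor has gradient norm $\sqrt{u^2K+s^2}\le\eta/2$. Finally, $|\Phi(0)|\le sR$ and $\|\nabla\Phi\|\le uK\sqrt W+s(2R)^{3/2}=O(\eta m^{3/4})$.

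The price examples perform the cancellation. Suppose that the network reports the count $a$, so that $\zeta=f(a)$. The readout then contributes $-sAf(a)$ to the loss of the sensors, while the second sum in $\Phi$ contributes about $s\,af(a)$. The total is about $sf(a)(a-A)$. This is too small to pay for the $|a-A|$ wrong bits that a false report requires.

**Good samples.** Write the number of price examples as $\rho m/100$. A multiset of types is *good* if it satisfies the following conditions.

* (G1) Each of the four anchor and counterweight types occurs within $10\%$ of $m$ times its probability. There are at most $0.033m$ other examples.
* (G2) Each light constraint occurs at least $4$ times, each constraint $p_a\ge0$ at least $4R$ times, and each link at least $6R^{3/2}$ times.
* (G3) We have $\max_j t_j\le K$, $|A|\le R$, and $|\rho-1|\le1/R$.

**Lemma 1.** *Consider an i.i.d. sample in which the expected count of each type is $m'$ times its probability, where $m'\in\{m,m+1\}$. The sample may also contain examples of none of these types, which are ignored. It is good with probability at least $1-m^{-3}$.*

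*Proof.* All counts are binomial, and we use multiplicative Chernoff bounds. Condition (G1) fails with probability $e^{-\Omega(m)}$.

There are $2W(L+1)+2WL\le 12\cdot10^{-5}m/\Lambda$ light constraints. Each therefore has expected count at least $41\Lambda$, and falls below half of its expectation with probability at most $e^{-5\Lambda}\le m^{-7}$. A constraint $p_a\ge0$ has expected count at least $m/(600R)\ge8R$, and a link has expected count at least $m/400\ge12R^{3/2}$. Each of these fails (G2) with probability at most $e^{-R}$.

Next, $\Pr[t_j>K]\le (\mathrm E\,t_j)^K/K!=m^{-\omega(1)}$. The count $A$ is a sum of independent centered variables bounded by $1$, with total variance at most $2d$. Bernstein's inequality gives $\Pr[|A|>R]\le e^{-\Omega(\Lambda^2)}$. Lastly, $\Pr[|\rho-1|>1/R]\le e^{-\Omega(m/R^2)}=e^{-\Omega(\Lambda^2)}$. A union bound finishes the proof. □

Fix a good $T$ and a cost $C\ge C_0$. We write a general weight vector as $w=(w_0,\eta\xi)$. The anchors and counterweights fix the first coordinate and the intercept.

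**Lemma 2.** *Every minimizer of $J$ has $w_0=2$ and $b=0$.*

*Proof.* For $y=\pm1$ put $\alpha_y=w_0/2+yb-1$, and let $\alpha=|\alpha_1|+|\alpha_{-1}|$. Then $|w_0-2|\le\alpha$ and $|b|\le\alpha/2$. Keep $\xi$ fixed and compare $J$ with its value at $w_0=2$, $b=0$.

An anchor with label $y$ has hinge loss $(-\alpha_y)_+$. A counterweight with label $-y$ has hinge loss at least $2+\alpha_y$, with equality at $\alpha_y=0$. By (G1), there are at least $0.29m$ of the former, and between $0.14m$ and $0.18m$ of the latter. Summed over $y$, these examples raise $J$ by at least $0.11m\alpha$.

Every other margin moves by at most $\frac34|w_0-2|+|b|\le\frac54\alpha$, so the other examples lower $J$ by at most $0.042m\alpha$. The regularizer lowers it by at most $2|w_0-2|/C\le0.05m\alpha$. The net change is positive unless $\alpha=0$. □

Define the *intended point* $\xi^*$ as follows. Set $\beta^*_{j,r}=\mathbf 1[r\le t_j]$, evaluate the sorting network exactly, and set $\zeta^*=f(A)$. The network has $W/2+A$ ones among its inputs. Hence $o^*_a=\mathbf 1[a\le A]$ and $p^*_a=\mathbf 1[a=A]$, and $\xi^*$ satisfies all constraints.

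The key property of the relaxed network is that it does not amplify errors. For any $\xi$, let
$$\Delta=\sum_{j,r}|\beta_{j,r}-\beta^*_{j,r}|,\qquad Y=\sum_a|a-A|\,|p_a| .$$

**Lemma 3.** *For every $\xi$, we have $Y\le\Delta+4V$ and $\|\xi-\xi^*\|_1\le(L+3)(\Delta+5V)$.*

*Proof.* For a wire with value $v$ and intended value $v^*\in\{0,1\}$, put $\delta(v)=(1-2v^*)(v-v^*)$. Thus $|\delta(v)|=|v-v^*|$. If $\delta(v)<0$, then $v$ lies outside $[0,1]$, at distance $|\delta(v)|$.

Consider a comparator, and the quantity
$$\delta(\mathrm{hi})+\delta(\mathrm{lo})-\delta(i_1)-\delta(i_2).$$
If the intended inputs are equal, it is $\pm(\mathrm{hi}+\mathrm{lo}-i_1-i_2)$. If they differ, say $i_1^*=1$ and $i_2^*=0$, it is
$$2(i_1-\mathrm{hi})+(\mathrm{hi}+\mathrm{lo}-i_1-i_2).$$
In both cases it is at most twice the total violation of the comparator's constraints.

Summing over comparators, the sum of $\delta$ over any layer is at most $\Delta$ plus twice the violation of all comparator constraints. Replacing $\delta$ by $|\delta|$ adds at most twice the violation of that layer's range constraints. Thus every layer is within $\ell_1$ distance $\Delta+2V_{\rm light}$ of its intended value.

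Since $o_a=\sum_{a'\ge a}p_{a'}$, we obtain
$$\sum_a|a-A|\,p_a=\sum_{A<a\le R}o_a+\sum_{-R<a\le A}(1-o_a)\le\Delta+2V_{\rm light}.$$
Replacing $p_a$ by $|p_a|$ adds at most $4R\,V_{\rm heavy}$, because $|a-A|\le2R$. This proves the first claim.

For the readout, use $\sum_ap_a=1$ and $|f(a)-f(A)|\le2|a-A|$ to get
$$|\zeta-f(A)|\le V_{\rm heavy}+2Y\le2\Delta+9V.$$
Adding the bounds for the $L+1$ layers proves the second claim. □

*Proof of Theorem 1.* Property 1 holds by construction and property 2 is Lemma 1. By Lemma 2, we may regard $J$ as a function of $\xi$ alone. It is strictly convex, so $\xi^*$ is its unique minimizer provided that $J(\xi)\ge J(\xi^*)$ for all $\xi$.

We first record the margins at $\xi^*$. Anchors have margin $1$, counterweights have margin $-1$, and constraint examples have margin at least $1$. Sensors in cell $j$ have margin $ut_j+s\varepsilon_jf(A)\in(-1,1)$. Also,
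$$\Phi(\xi^*)=\frac u2\sum_jt_j^2+sAf(A)\in[0,uKm],$$
because $|A|\le\sum_jt_j^2\le Km$. Since $uK\le 1/100$, price examples have margin in $[-1,0]$. These margins give all the claims in property 3. It remains to bound the contributions to $J(\xi)-J(\xi^*)$.

*Constraints.* These examples have no loss at $\xi^*$. By (G2), their total loss at $\xi$ is at least
$$\eta V.\tag{2}$$

*Regularizer.* The entries of $\xi^*$ lie in $[-1,1]$. By convexity and Lemma 3,
$$\frac{\eta^2}{2C}\bigl(\|\xi\|^2-\|\xi^*\|^2\bigr)\ge-\frac{\eta^2}{C_0}\|\xi-\xi^*\|_1\ge-\frac u8(\Delta+5V).\tag{3}$$

*Sensors and prices.* For these examples we use $(1-\mu)_+\ge1-\mu$, which is an equality at $\xi^*$. Up to a constant, the sum of these linear lower bounds is $uB(\xi)+sH(\xi)$, where
$$B=\sum_{j,r}\kappa_{j,r}\beta_{j,r},\qquad\kappa_{j,r}=\rho\bigl(r-\tfrac12\bigr)-t_j,\qquad H=\rho\sum_aaf(a)p_a-A\zeta .$$

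Since $|\rho-1|K\le1/4$, the coefficient $\kappa_{j,r}$ has the sign of $1-2\beta^*_{j,r}$, and $1/4\le|\kappa_{j,r}|\le K$. Its contribution to $B(\xi)-B(\xi^*)$ is therefore $|\kappa_{j,r}|\,\delta(\beta_{j,r})$. This is at least $|\delta|/4$ when $\delta\ge0$. When $\delta<0$ it is at least $|\delta|/4-2K|\delta|$, and $|\delta|$ is then the violation of a range constraint. Hence
$$u\bigl(B(\xi)-B(\xi^*)\bigr)\ge\frac u4\Delta-2uKV=\frac u4\Delta-\frac\eta2V.\tag{4}$$

Now put $h(a)=f(a)(\rho a-A)$. Because $\sum_ap_a=1$,
$$H(\xi)-H(\xi^*)=\sum_ap_a\bigl(h(a)-h(A)\bigr)-A\Bigl(\zeta-\sum_af(a)p_a\Bigr).$$
By (G3), $|h(a)|\le|a-A|+1$ whenever $|a|\le R$. So $|h(a)-h(A)|\le3|a-A|$ for these integers $a$. The last term in the display is at most $R\,V_{\rm heavy}\le V$ in absolute value. Lemma 3 gives
$$s\bigl(H(\xi)-H(\xi^*)\bigr)\ge-s(3Y+V)\ge-\frac u8(\Delta+5V).\tag{5}$$

When we add (2)–(5), the terms in $\Delta$ cancel. We are left with
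$$J(\xi)-J(\xi^*)\ge\Bigl(\frac\eta2-\frac{5u}4\Bigr)V\ge0.\qquad\square$$

## 5. Loss stability

Taking $f$ to be parity gives the lower bound on loss stability.

**Theorem 2.** *Let $m\ge m_0$ and $40/m\le C_0\le1$. There is a distribution in dimension at most $m$ such that, for every $C\ge C_0$, the SVM with or without intercept satisfies*
$$\mathrm{ls}\ge\frac{c\,C_0^2}{\log^{16}m}\ \text{ for the hinge loss},\qquad\mathrm{ls}\ge\frac{c}{\log^{8}m}\ \text{ for the 0–1 loss}.$$

*Proof.* Apply Theorem 1 with $f(a)=(-1)^a$, and let $X(z)=\ell_T(z)-\ell_{T'}(z)$. If $T$ and $T'$ are good, then $X$ vanishes on anchors. In that case, for independent $z$ and $z''$,
$$\mathop{\mathbf{var}}_z(X)=\tfrac12\,\mathrm E\bigl[(X(z)-X(z''))^2\bigr]\ge0.65\,\mathop{\mathrm E}_z[X(z)^2].$$

Consider the event that all of the following hold:

* both $T$ and $T'$ are good;
* the replaced example is an anchor and its replacement is a sensor;
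* $z$ is a sensor from a cell that is empty in $T'$.

Its probability is at least
$$0.65\cdot\frac dm\cdot\frac{d-1}m\Bigl(1-\frac1m\Bigr)^{m-1}-\frac2{m^3}\ge\frac c{\log^8m}.$$
On this event the signed count changes by one, so the margin of $z$ switches between $s$ and $-s$. Thus $|X(z)|=2s$ for the hinge loss and $|X(z)|=1$ for the 0–1 loss. □

## 6. Does cross-validation help the SVM?

Inequality (1) is only an upper bound, so poor loss stability does not by itself make cross-validation inaccurate. We now bound the variance from below directly.

**Theorem 3.** *Let $n\ge1$ and $k\ge2$, with $m=n(k-1)\ge m_0$, and let $40/m\le C_0\le1$. For each of the two losses there is a distribution in dimension at most $m$ such that, for every $C\ge C_0$, the SVM with or without intercept satisfies*
$$\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})\ge\frac c{n\log^8m}\ \text{ (0–1 loss)},\qquad\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})\ge\frac{c\,C_0^2}{n\log^{16}m}\ \text{ (hinge loss)}.$$
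*For $n=1$, the same bounds hold, on possibly different distributions, for the mean squared error of leave-one-out as an estimate of the full-sample risk $\bar\ell_U$.*

The next lemma selects the function $f$. Let $q_T(z)$ be any bounded function of a multiset $T$ of types and a type $z$. Let $D_f$ denote $\mathtt{disc}_{\mathtt{cv}}$ computed with $f(A(T))\,q_T(z)$ in place of $\ell_T(z)$.

**Lemma 4.** *Suppose that $\varepsilon(z)\in\{-1,0,1\}$ has a symmetric distribution. Then some $f:\mathbb Z\to\{-1,1\}$ satisfies*
$$\mathrm E|D_f|\ge\frac{\bigl|\mathrm E[q_T(z)\varepsilon(z)]\bigr|}{4\sqrt n},$$
*where $T$ is a training set and $z$ is independent of it. The same holds if the expected loss subtracted in $D_f$ is replaced by $f(A(U))\,\mathrm E_z[q_U(z)]$.*

*Proof.* Let $\omega=1/\sqrt n$, let $\varphi$ be uniform on $[0,2\pi)$, and put
$$f(a)=\mathrm{sign}\,\sin(\omega a+\varphi),\qquad\psi=\cos(\omega A(U)+\varphi),$$
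with $\mathrm{sign}\,0=1$. For all real $a$ and $t$,
$$\mathop{\mathrm E}_\varphi\bigl[f(a)\cos(\omega a+\varphi+t)\bigr]=-\frac2\pi\sin t.\tag{6}$$

Fix an example $z$ in the first fold, and let $T=U\setminus T_1$. Then $A(U)=A(T)+G+\varepsilon(z)$, where $G$ is the signed count of the rest of that fold. The variable $G$ is symmetric and independent of $(T,z)$, so
$$\mathop{\mathrm E}_G\bigl[\sin(\omega G+\omega\varepsilon(z))\bigr]=\chi\,\varepsilon(z)\sin\omega,\qquad\chi=\mathrm E\cos(\omega G)\ge1-\frac{\omega^2n}2=\frac12.$$

By symmetry, all $N$ held-out examples contribute equally to $\mathrm E[D_f\psi]$. Write $\bar q_T=\mathrm E_z[q_T(z)]$. Equation (6) gives
$$\mathop{\mathrm E}_{\varphi,U}[D_f\psi]=-\frac2\pi\chi\sin\omega\cdot\mathrm E\bigl[(q_T(z)-\bar q_T)\,\varepsilon(z)\bigr].$$
The term $\bar q_T$ contributes nothing, since $\varepsilon(z)$ has mean zero and is independent of $T$. In the variant, the subtracted term contributes nothing by (6) with $t=0$.

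Now $|\psi|\le1$ and $\sin\omega\ge\pi\omega/4$. So the claimed inequality holds on average over $\varphi$, and therefore for some $\varphi$. □

*Proof of Theorem 3.* Any function of a sign is affine in that sign. So by Theorem 1, for good $T$ we can write
$$\ell_T(z)=r_T(z)+f(A(T))\,q_T(z),$$
where $r$ and $q$ depend on neither $f$ nor $C$. Put $r_T=q_T=0$ when $T$ is not good.

For good $T$ and a sensor in cell $j$, we have $q_T(z)=-s\varepsilon_j$ for the hinge loss and $q_T(z)=-\frac12\varepsilon_j\mathbf 1[t_j=0]$ for the 0–1 loss. Since $\Pr[t_j=0]\ge1/3$, we get
$$\bigl|\mathrm E[q_T(z)\varepsilon(z)]\bigr|\ge\tau,\qquad\text{where }\ \tau=\frac{sd}{2m}\ \text{ (hinge)},\qquad\tau=\frac d{8m}\ \text{ (0–1)}.$$

Take $f$ from Lemma 4, and let $D_0$ be the cross-validation discrepancy computed from $r$. Program the SVM with $\sigma f$, where $\sigma\in\{-1,1\}$. Whenever all $k$ training sets are good,
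$$\mathtt{disc}_{\mathtt{cv}}=D_0+\sigma D_f .$$
The exceptional event has probability at most $2m^{-2}$, and $|D_0+\sigma D_f|\le2$ always. Since $|D_0+D_f|+|D_0-D_f|\ge2|D_f|$, one choice of $\sigma$, independent of $C$, gives
$$\sqrt{\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})}\ge\mathrm E|\mathtt{disc}_{\mathtt{cv}}|\ge\frac\tau{4\sqrt n}-\frac4{m^2}.\tag{7}$$
As $n\le m$ and $C_0\ge40/m$, the first term is at least $cm^{-3/2}/\log^8m$, and it dominates the second. The bounds on $d$ and $s$ now give the result.

For the last statement, $U$ has size $m+1$ and is also good with probability at least $1-m^{-3}$. The same argument applies, using the variant in Lemma 4. □

So far the distribution has depended on the sample size. In Hilbert space this can be avoided.

**Corollary 1.** *Fix $C>0$. There is a distribution with inputs in the unit ball of $\ell_2$ such that leave-one-out for the SVM without intercept, with the 0–1 loss, has*
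$$\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})\ge c/\log^{10}N$$
*for infinitely many $N$.*

*Proof.* Let $m_i=2^{2^i}$, for all $i\ge1$ with $m_i\ge\max(m_0,40/C)$. Place the constructions for $m=m_i$ and $C_0=40/m_i$ on mutually orthogonal subspaces. Mix them with weights $2^{-i}$, and put the remaining mass on $x=0$. The objective $J$ separates over the subspaces, so each component is trained on its own examples.

Take $N_i=2^im_i+1$. In a training set of size $N_i-1$, Lemma 1 applies to component $i$. Repeat the proof of Theorem 3 with $\varepsilon$ and $q$ supported on this component, and with the losses of all other components included in $r$. Each of its $d_i$ cells now has probability $1/(2^im_i)$, so we may take
$$\tau=\frac{d_i}{8\cdot2^im_i}\ge\frac c{\log^5N_i}.$$
The error term in (7) becomes $2N_im_i^{-3}$, which is negligible.

The function $f_i$ supplied by Lemma 4 does not depend on how the other components are programmed. Program component $i$ with $\sigma_if_i$, where the $\sigma_i$ are independent uniform signs. Whatever the other signs are, at least one value of $\sigma_i$ gives the claimed bound at $N_i$. So the bound holds at each $N_i$ with probability at least $1/2$. By the reverse Fatou lemma, it holds for infinitely many $i$ with probability at least $1/2$. □

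## 7. Near-optimality

The matching upper bounds are known or standard. Part (a) below is due to Bousquet & Elisseeff (2002), and part (b) to Blum et al. (1999). Part (c) is a bound for potential function rules in the spirit of Devroye & Wagner (1979).

**Proposition 1.** *Under every distribution, the SVM without intercept satisfies the following.*

(a) *For the hinge loss, $\mathrm{ls}\le4C^2$.*

(b) *For the 0–1 loss, $\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})\le\mathbf{var}(\mathtt{disc}_1)\le1/(4n)$. This also holds with an intercept.*

(c) *For the 0–1 loss and $C\le1/m$, $\mathrm{ls}\le1/\sqrt m$.*

*Proof.* (a) Let $w$ and $w'$ be the solutions for $T$ and $T'$. Both objectives are $1/C$-strongly convex, and their difference is $2$-Lipschitz. Hence $\|w-w'\|^2/C\le2\|w-w'\|$, and every margin changes by at most $2C$.

(b) The first inequality is Jensen's inequality. The second follows by conditioning on the training set.

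(c) The vector $w=C\sum_{(x,y)\in T}yx$ minimizes the lower bound on $J$ obtained by replacing $(1-\mu)_+$ with $1-\mu$. All its margins are at most $Cm\le1$, so it also minimizes $J$.

Generate $T$ by drawing $m$ independent pairs of examples and choosing one from each pair with a fair coin. Flipping a random coin produces $T'$. Given the pairs and $z$, the loss $\ell_T(z)$ is a linear threshold function of the coins. Such a function is monotone after relabeling coins, and a monotone Boolean function of $m$ bits has total influence at most $\sqrt m$ (O'Donnell, 2014). So $\Pr[\ell_T(z)\ne\ell_{T'}(z)]\le1/\sqrt m$. □

By (a) and Theorem 2, the worst-case loss stability for the hinge loss is $\tilde\Theta(C^2)$ throughout $40/m\le C\le1$. By (b) and Theorem 3, the worst-case variance of the cross-validated error rate is $\tilde\Theta(k/N)$ for every $k$ and every $C\ge40/m$. Independent folds would give $O(1/N)$. By (c) and Theorem 2, the worst-case loss stability for the 0–1 loss rises from at most $m^{-1/2}$ to at least $c/\log^8m$ as $C$ goes from $1/m$ to $40/m$.

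## 8. Curved losses

The construction relies on the sensors lying on a linear piece of the hinge. To show that this matters, we add a small quadratic term to the training loss. The argument is the covariance comparison familiar from ridge regression.

**Proposition 2.** *Let $0<\theta\le1$ and $m\ge2$. Train without intercept in $\mathbb R^D$, using the loss $\phi(\mu)=(1-\mu)_++\theta\mu^2/2$ in $J$. Then, under every distribution, the loss stability for the hinge loss is*
$$O\bigl((1/\theta+C\log(Dm))^2/m\bigr).$$

*Proof.* Write $v=yx$ and $\Sigma=\mathrm E[vv^\top]$. Let $S$ consist of the $m-1$ examples shared by $T$ and $T'$. Put
$$\hat\Sigma=\sum_Svv^\top,\qquad M=I/C+\theta\hat\Sigma,\qquad\nu=16\ln(Dm^2),\qquad\gamma=2/\theta+C\nu .$$
We claim that with probability at least $1-m^{-2}$,
$$(m-1)\Sigma\preceq2\hat\Sigma+\nu I\preceq\gamma M.\tag{8}$$

This is trivial if $m-1\le\nu$. Otherwise we use the matrix Chernoff bound (Tropp, 2012). It says that if independent positive semidefinite $D\times D$ matrices have norms at most $\kappa$ and expected sum $I$, then their sum is at least $I/2$ except with probability $De^{-1/(8\kappa)}$. Apply it to the matrices $vv^\top+\nu I/(m-1)$, multiplied on both sides by $((m-1)\Sigma+\nu I)^{-1/2}$. Their norms are at most $2/\nu$, and (8) follows.

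Let $w$ be the solution for $S$, and let $w'$ be the solution after adding an example $v$. Comparison with the zero vector gives $w^\top Mw\le2m$. Strong convexity of the two objectives gives
$$(w'-w)^\top M(w'-w)\le\phi(\langle w,v\rangle)-\phi(\langle w',v\rangle)\le\phi(\langle w,v\rangle).$$
On the event (8) we have $w^\top\Sigma w\le4\gamma$, and so $\mathrm E_v[\phi(\langle w,v\rangle)]=O(\gamma)$. Using (8) again,
$$\mathop{\mathrm E}_v\bigl[(w'-w)^\top\Sigma(w'-w)\bigr]=O(\gamma^2/m).$$
The complement of (8) contributes $O(C/m)$, since $\|w\|^2$ and $\|w'\|^2$ are at most $2Cm$. Apply this bound to both $T$ and $T'$, and use that the hinge is $1$-Lipschitz. □

For example, take $C=1$, $D\le m$, and $\theta=1/\log m$. The loss stability is then $O(\log^2m/m)$, whereas with $\theta=0$ it can be $\Omega(1/\log^{16}m)$.

## 9. Conclusions

In the worst case, and up to logarithmic factors, cross-validating the error rate of an SVM with $C\ge40/m$ is no more accurate than using one fold. Any guarantee of a polynomial gain must restrict the distribution or the dimension.

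Our bounds are asymptotic, and the distributions are adversarial. They rule out a polynomial distribution-free rate for leave-one-out, but they do not show that it is inconsistent. Whether its error tends to zero uniformly over all distributions at a fixed $C$ remains open. We also do not know whether the lower bounds survive independent flips of every label.
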